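# LIMITS OF THE STEP SIZE IN COMPRESSED LEARNING OF SPARSE FUNCTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The algorithm of Schnass and Vybíral finds the $k$ active coordinates of a function of $d$ variables from finite differences in random sign directions, using a step of order $k^{-3/2}$. We determine, up to a logarithmic factor, how large this step can be. We assume that the active partial derivatives have $L_1$ norm at least $\alpha$, and that first and second derivatives are bounded by fixed, sufficiently large multiples of $\alpha$. The algorithm then works, with the same order of samples, for steps and noise levels of order $k^{-1/2}$. Conversely, with $N\le e^{ck}$ such samples no decoding rule admits a step or a worst-case noise level beyond order $\sqrt{(\log N)/k}$. The limit on the step follows from a lower bound for all algorithms, including adaptive ones with exact function values: if the sample points in the cube have pairwise mean square distance at least $\delta$, then $\Omega(e^{ck\delta})$ samples are needed. For small $\delta$ and large $d/k$, a variant of the algorithm shows that this exponent has the right order.

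**Index Terms**— Active coordinates, finite differences, lower bound, curse of dimensionality, stable random field

## 1. INTRODUCTION

Suppose that a function $f:[0,1]^d\to\mathbb R$ is accessible only through costly evaluations of limited accuracy, and that we want to know which variables it depends on. Comparing its values at nearby points reveals this, but amplifies the errors. One would therefore like to keep the sample points as far apart as possible. This note asks how far apart they can be.

We use the model of Schnass and Vybíral [1]. Let $1\le k<d$ and
$$f(x)=g(x_I),\qquad I\subset\{1,\dots,d\},\quad |I|=k, \tag{1}$$
where $I$ is unknown and $g$ is twice continuously differentiable on $(-\bar\epsilon,1+\bar\epsilon)^k$. The class $\mathcal F$ consists of all such $f$ with
$$\|\partial_i g\|_1\ge\alpha,\qquad |\partial_i g|\le C_1,\qquad |\partial_i\partial_n g|\le C_2\qquad (i,n\in I). \tag{2}$$
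The $L_1$ norm is taken over $[0,1]^k$, and we require both upper bounds on the whole domain of $g$. The natural length scale is $\ell:=\alpha/C_2$. Enlarging $C_2$ if necessary, we assume $\ell\le1/4$. For the lower bounds we also assume
$$C_1\ge2^7\alpha,\qquad C_2\ge2^{13}\alpha. \tag{3}$$

We begin with what is known. Deterministic approximation of functions of the form (1) was studied in [2]. The randomised algorithm of [1] looks for $I$ with $\mathcal O(k(L+\log k)(L+\log d))$ samples and failure probability $\mathcal O(e^{-L})$. Its authors point out that small steps make it unstable, and they arrive at a step of order $k^{-3/2}$. Sufficient conditions on the step for related methods appear in [3, 4]. For sums of functions of very few variables, small steps can be avoided altogether [5].

The closest lower bound we know is due to Comminges and Dalalyan [6]. In nonparametric regression with Gaussian noise, under a Sobolev condition, they show that variable selection needs a sample size exponential in $k$. Their observations are noisy and are not chosen by the algorithm. For Boolean functions, the idea that only close pairs of queries are informative is used in junta testing, see [7]. There one can assign independent values to different points, which (2) does not allow.

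We show that the critical step for the scheme of [1] is $\ell/\sqrt k$, up to a factor $\sqrt{\log N}$ when $N\le e^{ck}$ samples are used. The main ingredient is an explicit random function in $\mathcal F$ whose exact values at separated points are almost independent, even when the points are chosen adaptively. It is the logarithm of a positive stable random field of the type used by Reich and Shaby [8] to model spatial extremes. It can also be read as the free energy of a random energy model [9].

## 2. ALGORITHM

We first describe the sampling schemes and the idea behind the results. Fix a step $h>0$. Draw independent pairs $(x^j,w^j)$, $j\le m_X$, each consisting of a base point and a step vector $w^j\in[-h,h]^d$. Independently, draw uniform sign vectors $\varphi^r\in\{-1,1\}^d$, $r\le m_\Phi$. Writing $\circ$ for the entrywise product, compute
$$T_{ij}=\frac1{m_\Phi h}\sum_{r=1}^{m_\Phi}\varphi_i^r\,\big[f(x^j+w^j\circ\varphi^r)-f(x^j)\big], \tag{4}$$
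and return the indices of the $k$ rows of $T$ with the largest maximum norm. This takes $N=m_X(m_\Phi+1)$ samples. The points belonging to one index $j$ form a *cluster*. We consider two choices of $(x^j,w^j)$.

* In the **original scheme**, $x^j$ is uniform in $[0,1]^d$ and $w^j=(h,\dots,h)$, where $h<\bar\epsilon$. This is the algorithm of [1]: in the notation used there, $T=\Phi^TY$ and $h=\epsilon/\sqrt{m_\Phi}$.
* In the **lazy scheme**, $1/(4h)$ is an integer and $[0,1)$ is cut into half-open cells of length $4h$. Every $a\in[0,1)$ has a unique partner $a^*$ in its cell with $|a-a^*|=2h$. Independently for each coordinate $i$, draw $a_i$ uniformly and let $b_i$ be $a_i$ or $a_i^*$ with equal probability. Put $x^j=(a+b)/2$ and $w^j=(a-b)/2$. About half of the coordinates are then frozen, and all samples lie in the cube.

By *errors of size $\eta$* we mean that each sample is changed by at most $\eta$, in a way that may depend on $f$ and on the sample points.

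The behaviour of both schemes is governed by
$$D:=kh^2/\ell^2 .$$
Indeed, (4) estimates an average of $\partial_if$ over a box around $x^j$. A Taylor estimate bounds the variation of $\partial_if$ on this box by a multiple of $khC_2$. Its standard deviation, however, is at most $\sqrt k\,hC_2=\alpha\sqrt D$. So little is lost by averaging when $D$ is small, while for large $D$ the average can cancel almost completely.

To show that no other use of the data avoids this loss, define
$$\operatorname{sep}(x,y)=\frac1d\sum_{i=1}^d\min\Big(1,\frac{|x_i-y_i|^2}{\ell^2}\Big).$$
On the cube this is at least the mean square distance $\|x-y\|_2^2/d$. A list of points is *$\delta$-separated* if $\operatorname{sep}\ge\delta$ for any two of its entries. We will construct a random function with three properties:

1. every realisation belongs to $\mathcal F$,
2. its value at a point has a distribution that depends neither on the point nor on $I$,
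3. its values at separated points are almost independent in total variation.

Below, an *algorithm* may be randomised and may choose each point as a measurable function of the values seen so far. Constants in the $\mathcal O$ notation depend only on $C_1/\alpha$.

**Theorem 1** *Let $f\in\mathcal F$, $L\ge1$, $h\le\ell/(4\sqrt k)$ and $h<\bar\epsilon$. The original scheme recovers $I$ with probability at least $1-2e^{-L}$ from*
$$\mathcal O\big(k(L+\log k)(L+\log d)\big)$$
*samples, even in the presence of errors of size $\alpha h/32$.*

**Theorem 2** *Assume (3). There is a random real analytic $f\in\mathcal F$ such that, for every $\delta\in(0,1]$ and every algorithm using at most $N$ exact samples,*
$$\mathbb P\big(\text{it returns } I \text{ and its sample points are }\delta\text{-separated}\big)\le\binom dk^{-1}+18N^2e^{-c_0k\delta}.$$
*Here $c_0>0$ is an absolute constant.*

**Theorem 3** *Let $f\in\mathcal F$, $L\ge1$ and $h\le\ell/2$, with $1/(4h)$ an integer. The lazy scheme recovers $I$ with probability at least $1-2e^{-L}$ from*
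$$N=\mathcal O\big(e^{6D}\,k(L+\log k)(L+\log d)\big)$$
*exact samples. Its sample points are $h^2/(8\ell^2)$-separated with probability at least $1-N^2e^{-d/32}$.*

**Theorem 4** *There are absolute constants $c,C>0$ with the following property. Assume (3), and let $N\le e^{ck}$ samples be placed by the original or the lazy scheme with step $h$. Suppose that some decoding rule recovers $I$ with probability at least $2/3$, for every $f\in\mathcal F$ and all errors of size $\eta\ge0$. Then*
$$h\le C\ell\sqrt{\frac{\log N}k}\qquad\text{and}\qquad\eta\le C\alpha\ell\sqrt{\frac{\log N}k}.$$

Section 4 discusses how closely these bounds match.

## 3. PROOF

We treat the upper bounds first. They rest on the bounded differences inequality in the following form.

**Proposition 1 ([10])** *Let $F$ be a function of independent random variables that changes by at most $2c_n$ when only its $n$-th argument changes. Then*
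$$\mathbb Ee^{t(F-\mathbb EF)}\le\exp\Big(\frac{t^2}2\sum_nc_n^2\Big)\quad\text{for all real }t,\qquad\text{and hence}\quad\operatorname{Var}F\le\sum_nc_n^2 .$$

For a base point $x$ and a step vector $w$, put
$$F(\varphi)=\frac{f(x+w\circ\varphi)-f(x)}h,\qquad X_i(x,w)=\mathbb E_\varphi[\varphi_iF(\varphi)].$$

**Lemma 1** *Suppose that $\mathbb P(|X_i(x^1,w^1)|\ge\tau)\ge\kappa$ for all $i\in I$, and take*
$$m_X=\Big\lceil\frac{L+\log k}\kappa\Big\rceil,\qquad m_\Phi=\Big\lceil\frac{128k(1+D)C_1^2}{\tau^2}\big(L+\log(2dm_X)\big)\Big\rceil.$$
*Then, with probability at least $1-2e^{-L}$, the scheme returns $I$ for all errors of size $h\tau/8$.*

*Proof.* Fix $x,w,i$ and write $F=F^0+\varphi_iF^1$, where $F^0$ and $F^1$ do not depend on $\varphi_i$. Then $|F^1|\le C_1$ and $X_i=\mathbb EF^1$. In particular $|X_i|\le C_1$, and $X_i=0$ for $i\notin I$.

Perturb the active coordinates one at a time. Each changes the mean of $f$ by half a symmetric second difference, which is at most $C_2h^2/2$. Hence $b:=\mathbb EF^0=\mathbb EF$ satisfies $|b|\le khC_2/2\le C_1\sqrt{kD}/2$. Proposition 1 gives
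$$\mathbb Ee^{t\varphi_iF^0}=\mathbb E\cosh(tF^0)\le e^{t^2(b^2+kC_1^2)/2},\qquad\mathbb Ee^{t(F^1-X_i)}\le e^{t^2C_1^2/2}.$$
By the Cauchy–Schwarz inequality, $\mathbb Ee^{t(\varphi_iF-X_i)}\le e^{2t^2k(1+D)C_1^2}$. Therefore
$$\mathbb P\big(|T_{ij}-X_i(x^j,w^j)|\ge\tau/4\big)\le2\exp\Big(-\frac{m_\Phi\tau^2}{128k(1+D)C_1^2}\Big).$$

Except with probability $e^{-L}$, all these deviations are below $\tau/4$. Except with probability $k(1-\kappa)^{m_X}\le e^{-L}$, each $i\in I$ has some $j$ with $|X_i(x^j,w^j)|\ge\tau$. The errors change each $T_{ij}$ by at most $\tau/4$. So the active rows have norm above $\tau/2$, and the others have norm below $\tau/2$. ∎

**Proof of Theorem 1.** Let $i\in I$ and $u=\partial_if$. Then $X_i=\mathbb E_\xi u(y)$ with $y=x+h\xi$, where $\xi_i$ is uniform on $[-1,1]$ and the other entries of $\xi$ are independent signs. By Proposition 1, $\operatorname{Var}_\xi u(y)\le kh^2C_2^2$, so
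$$|X_i|\ge\mathbb E_\xi|u(y)|-\sqrt k\,hC_2 .$$

Let $\bar y$ be obtained by reflecting each coordinate of $y$ back into $[0,1]$. Since $x$ is uniform and the entries of $\xi$ are symmetric, $\bar y$ is uniform on the cube. Moreover $\mathbb E|y_n-\bar y_n|\le h^2$ for each $n$. Thus $\mathbb E|u(y)|\ge\alpha-kh^2C_2$, and
$$\mathbb E|X_i|\ge\alpha-\sqrt k\,hC_2-kh^2C_2\ge\alpha/2 .$$
As $|X_i|\le C_1$, Lemma 1 applies with $\tau=\alpha/4$ and $\kappa=\alpha/(4C_1)$. ∎

**Lemma 2** *For either scheme, the sample points are $\delta_h$-separated with probability at least $1-N^2e^{-d/32}$, where $\delta_h=\min(1,h^2/\ell^2)/8$.*

*Proof.* Take two sample points $y,y'$. The pairs $(y_i,y_i')$ are independent for different $i$. Within a cluster, $|y_i-y_i'|\ge h$ has probability at least $1/4$. For different clusters, $y_i$ and $y_i'$ are independent given the signs and have densities at most $3/2$, so
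$$\mathbb P(|y_i-y_i'|\ge\ell)\ge1-3\ell\ge1/4. \tag{5}$$
By Hoeffding's inequality, at least $d/8$ coordinates differ by at least $\min(h,\ell)$, except with probability $e^{-d/32}$. Now sum over the pairs. ∎

**Proof of Theorem 3.** Fix $i\in I$. Let $W_n$ be the operator on $L_2([0,1]^I)$ that replaces the $n$-th argument by its partner. The $W_n$ are commuting self-adjoint involutions, so the $Q_n=(\mathrm{Id}-W_n)/2$ are commuting orthogonal projections. Put $v=Q_ig/h$. Up to sign, $v(y)$ is the mean of $\partial_ig$ over a segment of length $2h$ ending at $y$. Hence
$$\|v\|_2\ge\|v\|_1\ge\alpha-hC_2\ge\alpha/2,\qquad|Q_nv|\le hC_2\quad(n\ne i).$$

Condition on $b_i=a_i^*$, which has probability $1/2$. Then $X_i=\mathbb E_\varphi v(y)$, where $y_i=a_i$ and $y_n=x_n+w_n\varphi_n$ for $n\ne i$. Write $X_i^2=\mathbb E_{\varphi,\varphi'}v(y)v(y')$, using an independent copy $\varphi'$. Averaged over $a,b,\varphi,\varphi'$, the point $y$ is uniform. Independently for each $n\neq i$, we have $y_n'=y_n^*$ with probability $1/4$, and $y_n'=y_n$ otherwise. With $Q=\sum_{n\in I\setminus\{i\}}Q_n$ we obtain
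$$\mathbb E[X_i^2\mid b_i=a_i^*]=\Big\langle v,\prod_{n\in I\setminus\{i\}}\big(\mathrm{Id}-\tfrac12Q_n\big)v\Big\rangle=\langle v,2^{-Q}v\rangle\ge\|v\|_2^2\,2^{-\langle v,Qv\rangle/\|v\|_2^2}.$$
The last step is Jensen's inequality, as in the usual lower bound for the noise stability of Boolean functions.

Since $\langle v,Qv\rangle\le kh^2C_2^2=\alpha^2D$, we get $\mathbb EX_i^2\ge\alpha^216^{-D}/8$. Lemma 1 applies with $\tau=\alpha4^{-D}/4$ and $\kappa=\tau^2/C_1^2$. It gives
$$N=\mathcal O\big((1+D)^2\,256^D\,k(L+\log k)(L+\log d)\big),$$
and $256<e^6$. The separation follows from Lemma 2. ∎

**The example.** We now turn to the lower bounds and assume (3). A *Lévy variable* is $S=\xi^{-2}$ with $\xi$ standard normal. For $\sigma>0$, the variable $\sigma^2S$ has Laplace transform $e^{-\sigma\sqrt{2s}}$ and density
$$q_\sigma(z)=\frac\sigma{\sqrt{2\pi}}\,z^{-3/2}e^{-\sigma^2/(2z)}\qquad(z>0).$$
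Put $q=q_1$ and $\nu(z)=(2\pi z)^{-1/2}$. All these functions are set to zero for $z\le0$. Comparing Laplace transforms gives two classical identities: for independent Lévy variables $S_p$ and $\sigma_p\ge0$,
$$\sum_p\sigma_p^2S_p\ \overset{\rm law}=\ \Big(\sum_p\sigma_p\Big)^2S,\qquad\qquad z\,q_\sigma(z)=\sigma\,(\nu*q_\sigma)(z). \tag{6}$$

Let $\Lambda=2^{-10}/\ell\ge8$ and $A=32\alpha/\Lambda=2^{15}\alpha\ell$. Choose independently a uniform $k$-subset $I$, frequencies $\lambda_i$ uniform on $[\Lambda,2\Lambda]$, phases $\theta_i$ uniform on $[0,2\pi]$, and $2^k$ Lévy variables $S_p$, which we index by $p\in\{-1,1\}^I$. Define
$$\mu_x(p)=\prod_{i\in I}\frac{2+p_i\sin(\lambda_ix_i+\theta_i)}4,\qquad Z(x)=\sum_p\mu_x(p)^2S_p,\qquad f(x)=A\log Z(x). \tag{7}$$
The function $f$ is real analytic on $\mathbb R^d$. Each $\mu_x$ is a probability vector, so by (6) every $Z(x)$ is a Lévy variable, whatever $I,\lambda,\theta$ are.

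**Lemma 3** *For all positive values of the $S_p$, the function (7) belongs to $\mathcal F$.*

*Proof.* Put $H_p(x)=2\log\mu_x(p)$. Then $|\partial_iH_p|\le4\Lambda$ and $|\partial_i\partial_nH_p|\le16\Lambda^2$. Let $\omega$ be the probability vector $\omega(p)=S_pe^{H_p(x)}/Z(x)$. Differentiation gives
$$\partial_i\log Z=\mathbb E_\omega\,\partial_iH,\qquad\partial_i\partial_n\log Z=\mathbb E_\omega\,\partial_i\partial_nH+\operatorname{Cov}_\omega(\partial_iH,\partial_nH).$$
Hence $|\partial_if|\le4A\Lambda=2^7\alpha$ and $|\partial_i\partial_nf|\le32A\Lambda^2=C_2$.

Now fix all coordinates except $x_i$, where $i\in I$, and put $t=\lambda_ix_i+\theta_i$. Then
$$Z=a_+(2+\sin t)^2+a_-(2-\sin t)^2$$
for some $a_\pm>0$. The mean of its values at $t=\pm\pi/2$ is $5/4$ times its value at $t=0$. So the variation of $\log Z$ over a period is at least $2\log(5/4)>2/5$. The interval $0\le x_i\le1$ contains at least $\Lambda/(4\pi)$ full periods. Therefore $\int_0^1|\partial_if|\,dx_i\ge A\Lambda/(10\pi)\ge\alpha$. ∎

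The dependence between two values of $f$ is controlled by the affinity
$$B(x,y)=\sum_p\sqrt{\mu_x(p)\mu_y(p)}=\prod_{i\in I}B_i,$$
where $B_i$ is the affinity of the two distributions on $\{-1,1\}$ belonging to coordinate $i$.

**Lemma 4** *Let $c_1=2^{-30}$. For fixed $x,y\in\mathbb R^d$,*
$$\mathbb EB_i\le1-c_1\min(1,|x_i-y_i|^2/\ell^2)\qquad\text{and}\qquad\mathbb EB(x,y)\le e^{-c_1k\operatorname{sep}(x,y)}.$$

*Proof.* Two distributions at total variation distance $V$ have affinity at most $1-V^2/2$. Here $V=|\sin(\lambda_ix_i+\theta_i)-\sin(\lambda_iy_i+\theta_i)|/4$. Averaging $16V^2$ over $\theta_i$ gives $1-\cos(\lambda_i(x_i-y_i))$. With $s=\Lambda|x_i-y_i|/2$, the further average over $\lambda_i$ is at least
$$1-|\sin s|/s\ge\min(1,s^2)/7 .$$
This proves the first claim. By Maclaurin's inequality, the average of $\prod_{i\in I}\mathbb EB_i$ over all $k$-subsets $I$ is at most $(d^{-1}\sum_i\mathbb EB_i)^k$, which proves the second. ∎

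Weak dependence alone does not suffice against an algorithm that sees exact values, so we need a pointwise bound on the joint density. Fix $I,\lambda,\theta$ and points $x^1,\dots,x^N$. Write $\mu_t=\mu_{x^t}$ and $Z_t=Z(x^t)$. Then $\mathbf Z=(Z_t)_t=M(S_p)_p$, where $M_{tp}=\mu_t(p)^2$. If $M$ has rank $N$, then $\mathbf Z$ has the density
$$\rho_M(z)=\det(MM^T)^{-1/2}\int_{\{s:\,Ms=z\}}\prod_pq(s_p)\,ds, \tag{8}$$
where $ds$ is Lebesgue measure on the affine subspace. This density is continuous. Indeed, $q$ is bounded and continuous, and since all entries of $M$ are positive, the sets $\{s\ge0:Ms=z\}$ are bounded locally uniformly in $z$.

**Lemma 5** *Let $0<\gamma\le1/(18N)$. There is a function $\tilde q$, depending only on $\gamma$, with $0\le\tilde q\le q$ and $\int\tilde q\ge1-15\gamma$, for which the following holds. If $B(x^s,x^t)\le\gamma^3/N^2$ for all $s\ne t$, then $M$ has rank $N$ and*
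$$\rho_M(z)\ge(1-2N\gamma)\prod_{t=1}^N\tilde q(z_t)\qquad\text{for every }z.$$

*Proof.* We first assign to each point its own block of variables. Put $K=N/\gamma^2$ and
$$P_t=\{p:\ \mu_t(p)>K\mu_s(p)\text{ for all }s\ne t\},\qquad\sigma_t=\mu_t(P_t).$$
The sets $P_t$ are disjoint. If $\mu_t(p)\le K\mu_s(p)$, then $\mu_t(p)\le\sqrt{K\mu_s(p)\mu_t(p)}$. Hence $1-\sigma_t\le N\sqrt K\gamma^3/N^2\le\gamma^2$. Define
$$U_t=\sum_{p\in P_t}\mu_t(p)^2S_p,\qquad R_t=\sum_{p\notin P_1\cup\dots\cup P_N}\mu_t(p)^2S_p .$$
The variables $U_1,\dots,U_N$ and the vector $(R_t)_t$ are independent. By (6), $U_t$ has density $q_{\sigma_t}$, and $\mathbb P(R_t>\gamma^2)\le\mathbb P(S>\gamma^{-2})\le\gamma$. The definition of the blocks gives
$$0\le Z_t-U_t-R_t\le\frac{\gamma^4}{N^2}\sum_sU_s. \tag{9}$$

For $\mathbf p=(p^1,\dots,p^N)\in P_1\times\dots\times P_N$, let $G=G_{\mathbf p}$ be the matrix $G_{st}=\mu_s(p^t)^2/\mu_t(p^t)^2$. Then $G=\mathrm{Id}+\Gamma$, where $\Gamma$ has nonnegative entries and row sums at most $\gamma^4$. Thus $G$ is invertible and $M$ has rank $N$. By Hadamard's inequality, $|\det G|^{-1}\ge(1+\gamma^4)^{-N}\ge1-N\gamma$.

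The second identity in (6) says that $\mathbb E[S\,\psi(S)]=\int\mathbb E\psi(S+s)\,\nu(s)\,ds$ for $\psi\ge0$. Expand $U_1\cdots U_N$, apply this identity to each $S_{p^t}$, and substitute $y_t=\mu_t(p^t)^2s_t$. For every measurable $\Psi\ge0$ this yields
$$\mathbb E[U_1\cdots U_N\Psi(\mathbf Z)]=\sum_{\mathbf p}\prod_t\mu_t(p^t)\int\mathbb E\Psi(\mathbf Z+Gy)\prod_t\nu(y_t)\,dy .$$
Since $Z_t\ge U_t$, it follows that for almost every $z$
$$z_1\cdots z_N\,\rho_M(z)\ge(1-N\gamma)\sum_{\mathbf p}\prod_t\mu_t(p^t)\ \mathbb E\prod_t\nu(y_t),\qquad y=G^{-1}(z-\mathbf Z). \tag{10}$$

Let $z\in(0,\gamma^{-2})^N$, and restrict the expectation to the event that $U_t<z_t-4\gamma^2$ and $R_t\le\gamma^2$ for all $t$. On this event, by (9), the vector $v=z-\mathbf Z$ satisfies
$$2\gamma^2<v_t\le z_t-U_t<\gamma^{-2}.$$
Hence $\|y\|_\infty\le2\gamma^{-2}$. The equation $y=v-\Gamma y$ now gives first $y_t>0$ for all $t$, and then $y_t\le v_t$. So $\nu(y_t)\ge\nu(z_t-U_t)$. By independence, (10) implies
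$$\rho_M(z)\ge(1-N\gamma)^2\prod_t\frac{\sigma_t}{z_t}\int_{4\gamma^2}^\infty\nu(s)\,q_{\sigma_t}(z_t-s)\,ds .$$

If the integral started at $0$, the $t$-th factor would equal $q_{\sigma_t}(z_t)$, by (6). For $1-\gamma^2\le\sigma\le1$ we have $(1-\gamma^2)q\le q_\sigma\le2q_{1/2}$. The $t$-th factor is therefore at least $(1-\gamma^2)q(z_t)-\beta(z_t)$, where
$$\beta(z)=\frac2z\int_0^{4\gamma^2}\nu(s)\,q_{1/2}(z-s)\,ds,\qquad\int_0^\infty\beta\le2\,\mathbb E\Big[\frac4S\Big]\int_0^{4\gamma^2}\nu=\frac{32\gamma}{\sqrt{2\pi}}\le13\gamma .$$
Define $\tilde q=\max(0,(1-\gamma^2)q-\beta)$ on $(0,\gamma^{-2})$, and $\tilde q=0$ elsewhere. Then $\int\tilde q\ge(1-\gamma^2)(1-\gamma)-13\gamma\ge1-15\gamma$, and the claimed inequality holds almost everywhere. It holds everywhere because $\rho_M$ is continuous and $\tilde q$ is lower semicontinuous. ∎

**Proof of Theorem 2.** Take $f$ from (7). By conditioning on its random choices, we may assume that the algorithm is deterministic. We may also assume that it takes exactly $N$ points of $\mathbb R^d$ and that these are $\delta$-separated for every sequence of answers. Indeed, as soon as it stops or is about to violate the separation, we complete its list with far away points. This does not change its output on the event in the theorem.

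Observing $f$ is equivalent to observing $Z$. Let $z=(z_1,\dots,z_N)$ be the observed values, so that $x^t$ is a function of $z_1,\dots,z_{t-1}$. Put $c_0=c_1/4$ and $\gamma=Ne^{-c_0k\delta}$. If $\gamma>1/(18N)$ there is nothing to prove.

Fix $I,\lambda,\theta$. Call $z$ *good* if the points it generates satisfy the hypothesis of Lemma 5, and let $M(z)$ be their matrix. On the good set, the observations have density $\rho_{M(z)}(z)$. To see this, slice the space of the $S_p$ according to the value of $Z(x^1)$. On each slice $x^2$ is fixed, so $Z(x^2)$ is a fixed linear form and we can slice again, and so on. In Fubini's theorem, the $t$-th step contributes the inverse distance of the $t$-th row of $M(z)$ from the span of the earlier rows. These factors multiply to $\det(M(z)M(z)^T)^{-1/2}$, which gives (8).

Now compare the true law of $(I,\lambda,\theta,z)$ with the *ideal* law, under which $z$ consists of independent Lévy variables, independent of $(I,\lambda,\theta)$. Under the ideal law the sample points are independent of $(I,\lambda,\theta)$. By Lemma 4 and Markov's inequality, $z$ then fails to be good with probability at most
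$$\frac{N^2}2\cdot\frac{N^2}{\gamma^3}\,e^{-c_1k\delta}=\frac\gamma2 .$$

By Lemma 5, on the good set both laws have conditional density at least $(1-2N\gamma)\prod_t\tilde q(z_t)$. This common part has mass at least
$$(1-2N\gamma)(1-15\gamma)^N-\gamma/2\ge1-18N\gamma .$$
So the two laws are within total variation distance $18N\gamma$. Under the ideal law the output is independent of $I$, and is correct with probability at most $\binom dk^{-1}$. ∎

**Proof of Theorem 4.** Theorem 2 and Lemma 2 give
$$\tfrac23\le\tfrac12+18N^2e^{-c_0k\delta_h}+N^2e^{-d/32}\le\tfrac12+19N^2e^{-c_0k\delta_h}.$$
Since $N\ge2$, this implies $\min(1,h^2/\ell^2)\le72(\log N)/(c_0k)$. For $c<c_0/72$ the right-hand side is below $1$, and the bound on $h$ follows.

For the bound on $\eta$, it now suffices to rule out
$$\eta\ge\max\big(2^8\alpha h,\ \alpha\ell/\sqrt k\big).$$
We show that errors of this size can hide one active coordinate. Note that $2\le N\le e^{ck}$, so $k$ is large when $c$ is small.

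Write $I=J\cup\{i\}$, where $J$ is a uniform $(k-1)$-subset and $i$ is uniform outside $J$. Let $\mu'_y$ and $B'$ be defined like $\mu_y$ and $B$, with $J$ in place of $I$. For $p\in\{-1,1\}^J$, let $j(p)$ be the first cluster containing a sample point $y$ that maximises $\mu_y'(p)$. With $x^j$ again denoting the base points, put
$$S_p^j=\sum_\pm\Big(\frac{2\pm\sin(\lambda_ix_i^j+\theta_i)}4\Big)^2S_{(p,\pm1)},\qquad f'(y)=A\log\sum_p\mu_y'(p)^2S_p^{j(p)}.$$
Given the sampling scheme and $J,i,\lambda,\theta$, the $S_p^{j(p)}$ are independent Lévy variables, by (6). Given $J$, the sampling scheme and the values of $f'$ are therefore jointly independent of $i$. Any rule that receives these values returns $I$ with probability at most $1/(d-k+1)\le1/2$.

It remains to compare $f'$ with $f$. Let $y$ be a sample point in cluster $j$, and let $\hat y$ be $y$ with its $i$-th coordinate replaced by $x_i^j$. Then $|f(y)-f(\hat y)|\le2^7\alpha h\le\eta/2$. Splitting the sums according to whether $j(p)=j$, we have
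$$f(\hat y)=A\log(U+R),\qquad f'(y)=A\log(U+R').$$
Put $r=\mu_y'\{p:j(p)\ne j\}$. Under the same conditioning, $U$ has the law of $(1-r)^2S$ and is independent of $(R,R')$, while $R$ and $R'$ each have the law of $r^2S$.

Let $\zeta=2^{-16}/\sqrt k$. A ratio of independent standard normal variables has the Cauchy distribution, so $\mathbb P(R>\zeta U)\le2r/\sqrt\zeta$ for $r\le1/2$. For $r>1/2$ this bound is trivial. The same bound holds for $R'$. If $R,R'\le\zeta U$, then $|f(\hat y)-f'(y)|\le A\zeta\le\eta/2$.

If $j(p)\neq j$, some sample point $y'$ of another cluster has $\mu'_{y'}(p)\ge\mu'_y(p)$. Hence $r\le\sum_{y'}B'(y,y')$, where $y'$ runs over the other clusters. By (5) and the first part of Lemma 4, $\mathbb EB'(y,y')\le(1-c_1/4)^{k-1}$. Thus $|f-f'|\le\eta$ at all sample points, except with probability at most
$$2^{10}k^{1/4}N^2e^{-c_1(k-1)/4}.$$
This is below $1/6$ if $c$ is small enough. Choose the errors so that $f'$ is reported whenever this is admissible. The average success probability is then below $1/2+1/6=2/3$. The same must hold for some fixed realisation of the parameters in (7), which is a contradiction. ∎

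## 4. CONCLUSION

For fixed $\alpha,C_1,C_2$ satisfying (3), the exponent in the step size of [1] improves from $-3/2$ to $-1/2$. It cannot be improved further with polynomially many samples in $k$, whatever rule replaces the selection of the largest rows. In particular, the Euclidean norm proposed at the end of [1] cannot change it. The tolerable noise level has the same critical exponent.

For the lazy scheme the bound on the step is sharp up to a constant. Let $N_0=\mathcal O(k\log(2k)\log d)$ be such that Theorem 3 with $L=2$ uses at most $e^{6D}N_0$ samples. Given a budget $N_0^2\le N\le e^{ck}$, we may take $D$ up to $(\log N)/12$. By Theorem 4, the largest admissible step is therefore of order
$$\frac\alpha{C_2}\sqrt{\frac{\log N}k}.$$

Theorem 3 also shows that the exponent in Theorem 2 has the right order. With $\delta=h^2/(8\ell^2)$ and $d/k$ large, $e^{48k\delta}N_0$ samples at $\delta$-separated points suffice, while a constant multiple of $e^{c_0k\delta/2}$ is necessary. Thus any successful algorithm with polynomially many samples must, with constant probability on the example (7), use two points with $\operatorname{sep}=\mathcal O((\log k)/k)$. Designs with constant separation need exponentially many samples even without noise. This contrasts with the additive models of [5].

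The appearance of $\alpha/C_2$, where [1] has $C_1/C_2$, needs a comment. The Taylor remainders in [1] are estimated by Hoeffding's inequality, although they depend on the signs. The resulting step $\sqrt{12}\,C_1/(C_2k^{3/2})$, with $C_1,C_2$ the exact suprema, is not always admissible. Take $k=1$ and $g(t)=(1-s)\sin\omega t+s\sin2\omega t$ with $\omega$ large. As $s$ goes from $0$ to $1$, the ratio $C_2/(\omega C_1)$ moves continuously from $1$ to $2$, so it equals $\sqrt{12}/\pi$ for some $s$. The step is then $\pi/\omega$, and the samples do not depend on the signs at all. Theorem 1 avoids this estimate and confirms the sample bound of [1] on $\mathcal F$.

Some gaps remain. A factor $\sqrt{\log N}$ separates Theorems 1 and 4, both for the step of the original scheme and for the noise level. Theorem 4 concerns the two dense schemes of Section 2, so methods that move only a few coordinates at a time are restricted only through Theorem 2. Finally, we have made no attempt to optimise the absolute constants.
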